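# ON THE CHAIN RULE FOR PSEUDO-DERIVATIVES: UNIVERSALITY BELOW A SHARP HÖLDER THRESHOLD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $0<\alpha<1$. We prove that every strongly convex function on $\mathbb R^n$ with Lipschitz gradient is the restriction of a finite convex function, of finitely many more variables, whose proximal mapping is of class $\mathcal C^{1,\alpha}$. The extension is everywhere twice pseudo-differentiable, yet the chain rule of Rockafellar and Cominetti fails at every point of $\mathbb R^n$. The range of $\alpha$ is sharp: in finite dimensions, a $\mathcal C^{1,1}$ proximal mapping forces the chain rule under Robinson's condition. For a finite outer function on $\mathbb R^N$ with $\mathcal C^{1,\alpha}$ proximal mapping, the rule holds almost everywhere if $N(1-\alpha)<1$, which is optimal up to a logarithmic factor. Dually, every strongly convex function on $\mathbb R^n$ with Lipschitz gradient is the value function of an unconstrained convex problem of class $\mathcal C^{2,\alpha}$.

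*2020 Mathematics Subject Classification.* 26B25, 49J52, 52A20, 90C31.

*Key words and phrases.* Twice epi-differentiability, chain rule, proximal mapping, value function, shadows of convex bodies.

## 1. INTRODUCTION

Second order pseudo-derivatives, now usually called epi-derivatives, were introduced by Rockafellar [17] and have become a standard tool for optimality conditions and sensitivity analysis. Their use depends on a chain rule. For a convex function $g$ and a $\mathcal C^2$ mapping $F$, one expects $g\circ F$ to be twice pseudo-differentiable, with

$$(g\circ F)''_{y,h^*}(h)=\sup_{\lambda\in\Lambda(h^*)}\ g''_{F(y),\lambda}(DF(y)h)+\langle\lambda,D^2F(y)hh\rangle, \tag{1}$$

where $\Lambda(h^*)=\{\lambda\in\partial g(F(y)):DF(y)^*\lambda=h^*\}$.

Rockafellar obtained this rule for piecewise linear-quadratic $g$. Cominetti [5], looking for the minimal assumptions, extended it to reflexive spaces and to functions whose second order quotients also converge pointwise in the critical directions. General formulas and estimates for the epilimits are due to Ioffe [10] and Levy [12]. More recent versions of (1) rest on second order regularity, due to Bonnans, Cominetti and Shapiro [4], or on parabolic regularity, as in the work of Mohammadi, Mordukhovich and Sarabi [14, 15]. Hang and Sarabi [9] treat strict derivatives for polyhedral $g$.

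These versions of (1) all ask more of $g$ than the existence of $g''$. Our purpose is to decide whether good behavior of $g''$ itself can be enough. There is a natural scale for such behavior. If the proximal mapping $P_g$ is of class $\mathcal C^1$, then $g''$ exists on the whole graph of $\partial g$, is a generalized quadratic form, and varies continuously (see [16]). The Hölder exponent of $DP_g$ measures how fast it varies. Suppose then that $g$ is a closed proper convex function on $\mathbb R^N$ with $P_g\in\mathcal C^{1,\alpha}$. We prove the following.

(i) For every $\alpha<1$, *every* function on $\mathbb R^n$ with Lipschitz gradient has the form $g\circ F$, with $g$ finite, $F$ quadratic, and $N$ depending only on $n$ and $\alpha$. In this representation (1) is false at every point and in every nonzero direction. For strongly convex functions $F$ can be taken linear. Twice pseudo-differentiability is not preserved by sums of finite convex functions either (Theorem 4.1 and Corollary 4.2).

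(ii) For $\alpha=1$, the composite is twice pseudo-differentiable and (1) holds wherever Robinson's condition is satisfied (Theorem 4.4).

(iii) If $g$ is finite and $N<1/(1-\alpha)$, then (1) holds at almost every $y$ (Theorem 4.5). It can fail at every $y$ for $N$ of order $\frac1{1-\alpha}\log\frac2{1-\alpha}$. We do not know whether the logarithm is needed.

By conjugacy, these questions are tied to the smoothness of shadows of convex bodies. Kiselman [11] proved that the plane shadow of a $\mathcal C^{2,1}$ convex body in $\mathbb R^3$ has a twice differentiable boundary, and that the shadow of a $\mathcal C^\infty$ body need not be $\mathcal C^2$. Higher dimensions were studied by Sedykh [19] and Bogaevsky [3]. Statement (ii) is a composite, many-variable relative of Kiselman's positive result. Statement (i) has a dual form that goes beyond examples of loss of smoothness: every $\mathcal C^{1,1}$ convex body with principal curvatures bounded away from zero is the shadow of a $\mathcal C^{2,\alpha}$ convex body, for each $\alpha<1$ (§5). We know of no earlier result of this kind.

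Several ideas are borrowed. Hiding variation along a fractal set of critical points goes back to Whitney [20]. Our fractal is a sum of helices with cyclically reused coordinates, as in Assouad's embedding [1]. Scales are joined by a regularized maximum [6, Chapter I, §5], a device used for convex approximation in [2]. The positive results use the argument behind Glaeser's inequality [8].

## 2. DEFINITIONS AND KNOWN RESULTS

All spaces are Euclidean. A mapping is of class $\mathcal C^{k,\alpha}$ when its $k$th derivative is locally $\alpha$-Hölder. We abbreviate $D^iG(x)(v,\dots,v)$ to $D^iG(x)[v]$, and write $\chi_S$ for the indicator function of $S$.

**Definition 2.1.** Let $f(y)$ be finite. We call $f$ *twice pseudo-differentiable* at $y$ relative to $h^*$ if the quotients
$$\Delta_t^{h^*}f(h)=\frac{f(y+th)-f(y)-t\langle h^*,h\rangle}{t^2/2}$$
epiconverge as $t\downarrow0$ to a function $f''_{y,h^*}$ vanishing at $0$.

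For closed proper convex functions this property passes from $(f,y,h^*)$ to $(f^*,h^*,y)$, and the halves of the two derivatives are conjugate ([7], [18, Theorem 13.21]). The proximal mapping $P_g=(I+\partial g)^{-1}$ is the gradient of $(g+\frac12|\cdot|^2)^*$. Applying the duality to this function gives the following.

**Proposition 2.2.** *Let $g$ be closed, proper and convex, with $P_g\in\mathcal C^1$. Let $\lambda\in\partial g(x)$ and $H=DP_g(x+\lambda)$. Then $g$ is twice pseudo-differentiable at $x$ relative to $\lambda$, and*
$$g''_{x,\lambda}(v)=\begin{cases}\langle e,v\rangle-|v|^2,& v=He,\\ +\infty,& v\notin\operatorname{Rg}H.\end{cases}\qquad\square$$

Let $F$ be $\mathcal C^2$ and $F(y)\in\operatorname{dom}g$. *Robinson's condition* at $y$ reads
$$N_{\operatorname{dom}g}(F(y))\cap\operatorname{Ker}DF(y)^*=\{0\}. \tag{2}$$
It is automatic for finite $g$. It persists at nearby points of $\operatorname{dom}(g\circ F)$ and implies $\partial(g\circ F)(y)=DF(y)^*\partial g(F(y))$ [18, Chapter 10].

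**Theorem 2.3** (Alexandrov, Mignot; see [13, 18]). *Let $f:\mathbb R^n\to\mathbb R$ be locally the difference of a convex function and a quadratic one. At almost every $y$, the function $f$ has a second order Taylor expansion and*
$$\partial f(y+h)\subset\nabla f(y)+D^2f(y)h+B(0,o(|h|)).\qquad\square$$

We denote by $\mathcal S_n$ the class of strongly convex functions on $\mathbb R^n$ with Lipschitz gradient. Thus $u\in\mathcal S_n$ when $aI\le D^2u\le bI$ in the sense of distributions, for some $0<a\le b$. This class is stable under conjugacy. It contains
$$u_\circ(y)=|y|^2(2+\sin\log|y|),\qquad u_\circ(0)=0, \tag{3}$$
whose Hessian lies between $(4-\sqrt{10})I$ and $(4+\sqrt{10})I$, and which is not twice pseudo-differentiable at $0$.

Finally, recall that a finite convex function is superlinear and strictly convex if and only if its conjugate is finite and of class $\mathcal C^1$.

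## 3. LIFTING A CONVEX FUNCTION

Fix $0<\alpha<1$ and set
$$\beta=\frac{\alpha}{2+\alpha},\qquad\gamma=\frac13-\beta,\qquad J=\Big\lceil\frac1\gamma\log\frac3\gamma\Big\rceil,\qquad m=2nJ. \tag{4}$$
Note that $\frac29(1-\alpha)\le\gamma<\frac13$.

Given $u\in\mathcal S_n$, we shall build a convex function $G(s,z)$ whose minimum in $z$ is $u(s)$, attained at $z=\varphi(s)$. At every small scale, some group of coordinates of $\varphi$ will be almost affine with a very large slope. The irregularities of $u$ are stretched out when read in those coordinates. We begin with $\varphi$.

**Lemma 3.1.** *There are a bounded continuous mapping $\varphi:\mathbb R^n\to\mathbb R^m$, a number $\delta_*\in(0,1)$, and, for each $\delta>0$, a smooth mapping $\varphi_\delta$ and a positive diagonal matrix $T_\delta$, such that for all $s,h\in\mathbb R^n$ and $z\in\mathbb R^m$:*

(a) *$R^\gamma T_\delta\le T_{R\delta}\le R^{2-\gamma}T_\delta$ for $R\ge1$;*

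(b) *$|T_\delta^{-1}(\varphi(s)-\varphi_\delta(s))|\le1$, and $\delta^i|T_\delta^{-1}D^i\varphi_\delta(s)[h]|\le|h|^i$ for $i=2,3$;*

(c) *$\delta|T_\delta^{-1}z|\le\min\{1,\delta^\beta\}|z|$;*

(d) *$|h|\le12\sqrt n\,\delta^{1+\beta}|T_\delta^{-1}D\varphi_\delta(s)h|$ when $\delta\le\delta_*$.*

*Proof.* Identify $\mathbb R^m$ with $(\mathbb C^n)^J$. Put
$$\mathbf e(s)=n^{-1/2}(e^{\mathrm is_1},\dots,e^{\mathrm is_n}),\qquad q=\frac1{1-\gamma},\qquad\sigma_k=2^{-q^k}\quad(k\ge1).$$
The $\nu$th block of $\varphi$ is
$$\varphi^\nu(s)=\sum_{k\equiv\nu\ (\mathrm{mod}\ J)}\sigma_k^{2\gamma}\,\mathbf e(s/\sigma_k),$$
and $\varphi_\delta$ retains the terms with $\sigma_k\ge\delta$. On this block, $T_\delta$ is multiplication by
$$\tau_\nu(\delta)=\delta+\delta^{1-\beta}+\sum_{k\equiv\nu\ (\mathrm{mod}\ J)}\sigma_k^{2\gamma}\min\{(\delta/\sigma_k)^\gamma,(\delta/\sigma_k)^{2-\gamma}\}.$$
Both series converge, since $\sigma_{k+1}/\sigma_k\to0$.

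Each summand of $\tau_\nu$ satisfies (a), and the first two give (c). The minimum is at least $1$ when $\sigma_k<\delta$, and at least $(\delta/\sigma_k)^i$, $i=2,3$, when $\sigma_k\ge\delta$. As $|\mathbf e|=1$ and $|D^i\mathbf e(s)[h]|\le|h|^i$, each block satisfies the bounds in (b). To obtain these bounds for the full mapping we shall multiply $T_\delta$ by $\sqrt J$ and, to compensate in (d), prove that estimate with room to spare.

For small $\delta$, let $k$ be the last index with $\sigma_k\ge\delta^{2/3}$, and let $\nu$ be its block. Then
$$\sigma_k<\delta^{2(1-\gamma)/3}\le\delta^{1/3}.$$
Since $q^J\ge e^{\gamma J}\ge3/\gamma$, we have $\sigma_{k+J}^\gamma\le\sigma_k^3\le\delta$. In particular, $k$ is the last index of its block retained in $\varphi_\delta$.

As $k\to\infty$, a sum of fixed negative powers of $\sigma_l$ over $l\le k$ is asymptotic to its last term. Likewise, a tail sum of fixed positive powers is asymptotic to its first term. With $A=\sigma_k^{2\gamma-1}$, we therefore have for small $\delta$
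$$|D\varphi^\nu_\delta(s)h|\ge\frac{A|h|}{2\sqrt n},\qquad\tau_\nu(\delta)\le4\delta^{1-\beta}+2\delta A(\delta/\sigma_k)^{1-\gamma}.$$
Now
$$(\delta/\sigma_k)^{1-\gamma}\le\delta^{(1-\gamma)/3}=o(\delta^\beta),\qquad A^{-1}\le\delta^{\frac23(1-\gamma)(1-2\gamma)}=o(\delta^{2\beta}),$$
because $\beta=\frac13(1-3\gamma)$. Hence $\tau_\nu(\delta)=o(\delta^{1+\beta}A)$, and $\sqrt J\,\tau_\nu(\delta)\le6\delta^{1+\beta}A$ for all small $\delta$. The matrices $\sqrt J\,T_\delta$ thus satisfy (a)–(d). $\square$

Let $E=\{(s,\varphi(s)):s\in\mathbb R^n\}$. In the rest of this section, $C$ and $c$ denote positive constants independent of the point and the scale.

**Proposition 3.2.** *For every $u\in\mathcal S_n$ there is a finite, superlinear, strictly convex function $G$ on $\mathbb R^n\times\mathbb R^m$ with the following properties.*

(a) *$0\le G(s,z)-u(s)\le C|z-\varphi(s)|^2$, and $\nabla G(s,\varphi(s))=(\nabla u(s),0)$.*

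(b) *Outside $E$, the function $G$ is $\mathcal C^\infty$ with positive definite Hessian. For each $(s,z)\notin E$ there is $\delta\in(0,|z-\varphi(s)|]$ such that, with $\varepsilon=\min\{1,\delta^\beta\}$ and $\|v\|^2=D^2G(s,z)[v]$,*
$$\|(0,\dot z)\|\le C\varepsilon|\dot z|,\qquad|\dot s|\le C\varepsilon\|(\dot s,0)\|,\qquad|D^3G(s,z)[v]|\le\frac C\delta\|v\|^3 \tag{5}$$
*for all $\dot s$, $\dot z$ and $v$.*

*Proof. Step 1: definition.* Suppose $aI\le D^2u\le bI$. For $j\in\mathbb Z$ put $\delta_j=2^{-j}$ and $\mu_j=\frac a2\delta_j^2$, and write $\varphi_j,T_j$ for $\varphi_{\delta_j},T_{\delta_j}$. Let $u_j$ be the standard mollification of $u$ at radius $\sqrt{a/b}\,\delta_j$. Then
$$0\le u_j-u\le\mu_j,\quad|\nabla u_j-\nabla u|\le C\delta_j,\quad aI\le D^2u_j\le bI,\quad|D^3u_j|\le C/\delta_j. \tag{6}$$
With $\Psi(r)=\sqrt{1+|r|^2}$, define
$$r_j(s,z)=T_j^{-1}(z-\varphi_j(s)),\qquad G_j(s,z)=u_j(s)+\mu_j\Psi(r_j(s,z)).$$
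Since $|\nabla\Psi|\le1$, Lemma 3.1(b) gives, for $v=(\dot s,\dot z)$,
$$D^2G_j[v]\ge\tfrac a2|\dot s|^2+\mu_jD^2\Psi(r_j)[Dr_j\,v]. \tag{7}$$
So each $G_j$ is convex. Take independent random variables $\xi_j$ with a common smooth density supported in $[4,5]$, and set
$$G=\mathbb E\ \sup_{j\in\mathbb Z}\,(G_j-\xi_j\mu_j).$$
This function is convex.

*Step 2: only neighboring scales compete.* Let $N_j=|T_j^{-1}(z-\varphi(s))|$. By (6) and Lemma 3.1(b),
$$\mu_j(N_j-6)\le G_j-\xi_j\mu_j-u\le\mu_j(N_j-1). \tag{8}$$
By Lemma 3.1(a),
$$2^\gamma N_j\le N_{j+1}\le4N_j,\qquad\mu_{j+1}N_{j+1}\le2^{-\gamma}\mu_jN_j. \tag{9}$$
On $E$ all the $N_j$ vanish, and (8) gives $G=u$.

Fix $(s_0,z_0)\notin E$. Let $k$ be the first index with $N_k\ge7$ at this point, so that $N_k\le28$, and put $\delta=\delta_k$. Lemma 3.1(c) gives $\delta\le|z_0-\varphi(s_0)|$.

Choose an integer $L$ with $2^{\gamma L}\ge58$, and consider the neighborhood where $6.5<N_k<29$. There the $k$th term of the supremum exceeds $u+\mu_k/2$. By (8) and (9), the terms with $j\le k-L$ are below $u$, and those with $j\ge k+L$ are at most $u+\mu_k/2$. On this neighborhood, therefore,
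$$G=\mathbb E\max_{|j-k|\le L}(G_j-\xi_j\mu_j),\qquad0<G-u\le C\delta^2. \tag{10}$$

This proves the inequalities in (a). They force any subgradient of $G$ at $(s,\varphi(s))$ to have the form $(y,0)$. Testing it on $E$ gives $y=\nabla u(s)$, which completes (a). Moreover, $G\ge u+\mu_j(N_j-6)$ for every $j$, the mapping $\varphi$ is bounded, and the diagonal entries of $\mu_jT_j^{-1}$ tend to infinity as $j\to-\infty$. Hence $G$ is superlinear.

*Step 3: derivatives.* Introduce coordinates $(\hat s,\hat z)$ by
$$s=s_0+\delta\hat s,\qquad z=z_0+\delta D\varphi_k(s_0)\hat s+T_k\hat z.$$
Let $\ell(s)$ be the tangent affine function of $u_k$ at $s_0$. Regard $\hat G_j=(G_j-\ell)/\mu_k$ and $\hat G=(G-\ell)/\mu_k$ as functions of $(\hat s,\hat z)$.

Suppose $|j-k|\le L$. The matrix $T_j^{-1}T_k$ and its inverse are bounded by $C$. The mapping
$$\hat s\mapsto T_j^{-1}(\varphi_k-\varphi_j)(s_0+\delta\hat s)$$
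has bounded values and second derivatives by Lemma 3.1(b), hence also bounded first derivative. Let $B_j$ be this derivative at $0$. In the new coordinates, $r_j$ has differential $B_j\hat s+T_j^{-1}T_k\hat z$ at the origin, and its derivatives of orders $0$ to $3$ are bounded there. By (6) and (7),
$$|D^i\hat G_j(0)|\le C\quad(i=1,2,3),$$
$$D^2\hat G_j(0)[(\hat s,\hat z)]\ge|\hat s|^2+c|B_j\hat s+T_j^{-1}T_k\hat z|^2\ge c'(|\hat s|^2+|\hat z|^2).$$

By (10), near the origin $\hat G=\mathcal M((\hat G_{k+i})_{|i|\le L})$, where
$$\mathcal M(t)=\mathbb E\max_{|i|\le L}(t_i-4^{-i}\xi_i).$$
This is a fixed mollification of the maximum. It is convex and smooth, its derivatives of positive order are bounded, and its first partial derivatives are nonnegative with sum $1$. Consequently $\hat G$ is smooth near the origin, with $cI\le D^2\hat G(0)\le CI$ and $|D^3\hat G(0)|\le C$.

In the original coordinates this gives the third estimate in (5). It also shows that $\|(\dot s,\dot z)\|$ lies between constant multiples of
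$$|\dot s|+\delta\,|T_k^{-1}(\dot z-D\varphi_k(s_0)\dot s)|.$$
The first two estimates in (5) now follow from Lemma 3.1(c) and (d). For $\delta>\delta_*$, the second uses only the term $|\dot s|$.

Finally, a segment on which $G$ is affine must lie in $E$. There $G=u(s)$, which is strictly convex in $s$. Since $E$ is a graph, the segment is a point. $\square$

The Hessian of $G$ blows up near $E$ in the $s$ variables. A partial Moreau regularization turns this into Hölder continuity.

**Theorem 3.3.** *Let $G$ be as above and $M>0$. The convex function*
$$U(p,z)=\min_s\ G(s,z)+\tfrac M2|p-s|^2$$
*is of class $\mathcal C^{2,\alpha}$ and has bounded Hessian. On the set*
$$E'=\{(s+M^{-1}\nabla u(s),\varphi(s)):s\in\mathbb R^n\}$$
*its Hessian equals $H_0=\operatorname{diag}(MI_n,0)$.*

*Proof.* The minimizer $s=s(p,z)$ is continuous and is characterized by
$$\nabla_sG(s,z)=M(p-s). \tag{11}$$
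Thus $(s,z)\in E$ exactly when $(p,z)\in E'$. The set $E'$ is the graph of a continuous function of $p$, so it is closed and Lebesgue null. Outside it, $s$ and $U$ are smooth by the implicit function theorem.

Fix a point outside $E'$ and a unit vector $\omega=(\dot p,\dot z)$. Put $\dot s=Ds(p,z)\omega$ and $v=(\dot s,\dot z)$. Along the line of direction $\omega$, replacing the minimizer by $s+t\dot s$ changes the value by $O(t^4)$. Hence
$$D^2U[\omega]=\|v\|^2+M|\dot p-\dot s|^2,\qquad D^3U[\omega]=D^3G[v].$$
Differentiate (11) and take the product with $\dot s$. By Cauchy–Schwarz and (5),
$$\|(\dot s,0)\|^2\le\|(\dot s,0)\|\,\|(0,\dot z)\|+M|\dot s|\le C\varepsilon\|(\dot s,0)\|.$$
Therefore $\|v\|\le C\varepsilon$ and $|\dot s|\le C\varepsilon^2$. Set $B=D^2U-H_0$ outside $E'$ and $B=0$ on $E'$. Using the Euclidean norm for matrices, and $\delta\ge\varepsilon^{1/\beta}$, we obtain outside $E'$
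$$|B|\le C\varepsilon^2,\qquad|DB|\le C\varepsilon^3/\delta\le C\varepsilon^{3-1/\beta}=C\varepsilon^{2-2/\alpha}. \tag{12}$$

Since $\delta\le|z-\varphi(s)|$, the field $B$ is continuous at $E'$ as well. By (12), the field $\Phi=|B|^{1/\alpha-1}B$ has bounded derivative outside $E'$. It is continuous and vanishes on $E'$, so it is Lipschitz. Thus $B=|\Phi|^{\alpha-1}\Phi$ is bounded and $\alpha$-Hölder.

It remains to identify $H_0+B$ with the Hessian on the whole space. If $(p_0,z_0)\in E'$ has minimizer $s_0$, then
$$U(p,z)\le u(s_0)+C|z-z_0|^2+\tfrac M2|p-s_0|^2,$$
with equality at $(p_0,z_0)$. Together with (12), this shows that at every point $U$ is touched locally from above by a quadratic function with uniformly bounded Hessian.

It follows that $U-C_1|\cdot|^2$ is concave for large $C_1$. Indeed, otherwise its restriction to some segment, minus the chord, would have an interior minimum. At that minimum it could not be touched from above by a strictly concave quadratic function.

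As $U$ is convex, $\nabla U$ is therefore Lipschitz. Its derivative agrees almost everywhere with the continuous field $H_0+B$. Hence $U\in\mathcal C^2$ and $D^2U=H_0+B$. $\square$

## 4. FAILURE AND VALIDITY OF THE CHAIN RULE

We start with the main result, which concerns exponents below $1$.

**Theorem 4.1.** *Let $0<\alpha<1$ and let $m$ be given by (4). For every $f\in\mathcal S_n$ there is a convex $\mathcal C^1$ function $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ such that*

(a) *$g(y,0)=f(y)$ for all $y$;*

(b) *$P_g$ is of class $\mathcal C^{1,\alpha}$, so that $g$ is everywhere twice pseudo-differentiable;*

(c) *$g''_{(y,0),\nabla g(y,0)}=\chi_{\mathbb R^n\times\{0\}}$ for all $y$.*

*For $F(y)=(y,0)$, formula (1) fails for every $y$ and every $h\ne0$.*

*Proof.* Apply §3 with $u=f^*$ and $M=1$, and let $g=G^*$. This function is finite and $\mathcal C^1$. Since $\min_zG(s,z)=u(s)$, we have $g(\cdot,0)=u^*=f$.

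The identity $U^*(y,w)=g(y,w)+\frac12|y|^2$ gives
$$P_g=\nabla U\circ\Theta^{-1},\qquad\Theta(p,z)=(p,z+\nabla_zU(p,z)).$$
By convexity of $U$, the mapping $\Theta$ is bijective with invertible derivative. It is thus a $\mathcal C^{1,\alpha}$ diffeomorphism, and (b) follows from Proposition 2.2.

If $s=\nabla f(y)$, then $\nabla g(y,0)=(s,\varphi(s))$. The point $(y+s,\varphi(s))$ belongs to $E'$ and is fixed by $\Theta$. At this point $D\Theta=I$, so $DP_g=\operatorname{diag}(I_n,0)$. Proposition 2.2 gives (c).

The right side of (1) is therefore zero. On the other hand, strong convexity gives $\Delta_t^{\nabla f(y)}f(h)\ge c|h|^2$ for all $t$ and $h$. $\square$

**Corollary 4.2.** *Let $0<\alpha<1$.*

(a) *Every $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient equals $g\circ F$, where $F$ is quadratic, $g$ is finite, convex and $\mathcal C^1$ on $\mathbb R^{n+m+1}$, and $P_g\in\mathcal C^{1,\alpha}$. One can arrange that (1) fails for all $y$ and all $h\neq0$.*

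(b) *There are two finite convex functions with $\mathcal C^{1,\alpha}$ proximal mappings whose sum is not twice pseudo-differentiable at the origin.*

*Proof.* (a) Take $\kappa$ larger than the Lipschitz constant of $\nabla f$. Let $g_0$ be the extension of $f+\frac\kappa2|\cdot|^2$ given by Theorem 4.1, and put
$$g(y,w,r)=g_0(y,w)+r,\qquad F(y)=(y,0,-\tfrac\kappa2|y|^2).$$
The right side of (1) is $-\kappa|h|^2$. For $h\ne0$ this is strictly below the lower epilimit of the quotients of $f$.

(b) Let $g$ extend the function $u_\circ$ of (3). By convexity, $g(y,w)+g(y,-w)\ge2u_\circ(y)$, with equality when $w=0$. The sum has gradient zero at the origin. The lower and upper epilimits of its quotients at $(h,0)$ are consequently twice those of $u_\circ$ at $h$, namely $2|h|^2$ and $6|h|^2$. $\square$

We turn to the positive results. For the rest of this section, $g$ is closed, proper and convex on $\mathbb R^N$, with $P=P_g\in\mathcal C^{1,\alpha}$ for some $0<\alpha\le1$. The mapping $F:\mathbb R^n\to\mathbb R^N$ is $\mathcal C^2$, and $f=g\circ F$. For $\lambda\in\partial g(F(y))$ put
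$$Q_\lambda(h)=g''_{F(y),\lambda}(DF(y)h)+\langle\lambda,D^2F(y)hh\rangle.$$
By Proposition 2.2, this is a quadratic form on a subspace $L_\lambda$ and is $+\infty$ elsewhere. We write $Q_\lambda(h,h')$ for its symmetric bilinear form.

The next lemma shows that the multipliers may move much faster than the points without affecting the second order behavior.

**Lemma 4.3.** *Let $t_k\downarrow0$, $h_k\to h$ and $y_k=y+t_kh_k$. Let $\lambda\in\partial g(F(y))$, $\lambda_k\in\partial g(F(y_k))$ and $h^*=DF(y)^*\lambda$. Suppose that*
$$|\lambda_k-\lambda|=o(t_k^{1-\alpha}),\qquad\frac{DF(y_k)^*\lambda_k-h^*}{t_k}\to\eta.$$
*Then $h\in L_\lambda$, $Q_\lambda(h,h')=\langle\eta,h'\rangle$ for all $h'\in L_\lambda$, and $\Delta_{t_k}^{h^*}f(h_k)\to Q_\lambda(h)$.*

*Proof.* Write $x=F(y)$, $x_k=F(y_k)$, $A=DF(y)$ and $v=Ah$. Let $S$ be the Hessian of $\langle\lambda,F\rangle$ at $y$. Put
$$\pi=x+\lambda,\qquad d_k=x_k+\lambda_k-\pi,\qquad H=DP(\pi),\qquad H_{k,\theta}=DP(\pi+\theta d_k)$$
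for $0\le\theta\le1$. Then $P(\pi)=x$, $P(\pi+d_k)=x_k$ and $|d_k|=o(t_k^{1-\alpha})$. The hypotheses give
$$A^*d_k/t_k\to\zeta:=A^*v+\eta-Sh.$$
Since $x_k-x=t_kAh_k+O(t_k^2)$, the numbers $W_k=\langle x_k-x,d_k\rangle$ satisfy $W_k/t_k^2\to\langle h,\zeta\rangle$.

By monotonicity of $P$, the function
$$\psi(e)=\langle P(\pi+e+\theta d_k)-P(\pi+e),d_k\rangle$$
is nonnegative, and $\psi(0)\le W_k$. Its gradient at $0$ is $(H_{k,\theta}-H)d_k$. On the unit ball, $\nabla\psi$ is $\alpha$-Hölder with constant $C|d_k|$. Moving a distance $\rho\le1$ against the gradient, we find
$$|(H_{k,\theta}-H)d_k|\le W_k/\rho+C|d_k|\rho^\alpha.$$
Take $\rho=Rt_k$, divide by $t_k$, and let first $k$ and then $R$ tend to infinity. This gives $(H_{k,\theta}-H)d_k=o(t_k)$, uniformly in $\theta$. As $x_k-x=\int_0^1H_{k,\theta}d_k\,d\theta$, we conclude that
$$H_{k,\theta}d_k/t_k\to v\quad\text{uniformly for }\theta\in[0,1]. \tag{13}$$

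The case $\theta=0$ shows that $v=He$ for some $e$, so $h\in L_\lambda$. If $Ah'=He'$, then
$$\langle h',\zeta\rangle=\lim\langle e',Hd_k\rangle/t_k=\langle e',v\rangle.$$
By Proposition 2.2, this is the identity $Q_\lambda(h,h')=\langle\eta,h'\rangle$. Taking $h'=h$ also gives $W_k/t_k^2\to\langle e,v\rangle$.

For the values, let $\kappa_k(\theta)=\langle H_{k,\theta}d_k,d_k\rangle/t_k^2$. Since $H_{k,\theta}$ is positive semidefinite,
$$\kappa_k(\theta)\ge2\langle H_{k,\theta}d_k,e\rangle/t_k-\langle H_{k,\theta}e,e\rangle.$$
By (13), the right side tends uniformly to $\langle e,v\rangle$. The integrals $\int_0^1\kappa_k=W_k/t_k^2$ have the same limit. Hence $\kappa_k\to\langle e,v\rangle$ in $L^1(0,1)$.

Fenchel's equality and Taylor's formula for $(g+\frac12|\cdot|^2)^*$ give
$$g(x_k)-g(x)-\langle\lambda,x_k-x\rangle+\tfrac12|x_k-x|^2=t_k^2\int_0^1\theta\,\kappa_k(\theta)\,d\theta.$$
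Dividing by $t_k^2/2$ and expanding $\langle\lambda,F(y_k)\rangle$, we obtain
$$\Delta_{t_k}^{h^*}f(h_k)\to\langle e,v\rangle-|v|^2+\langle Sh,h\rangle=Q_\lambda(h).\qquad\square$$

When $\alpha=1$, the lemma asks only that the multipliers converge, and compactness provides this.

**Theorem 4.4.** *Suppose that $P_g\in\mathcal C^{1,1}$ and that (2) holds at $y$. Then $f$ is twice pseudo-differentiable at $y$ relative to every $h^*\in\partial f(y)$, and (1) holds.*

*Proof.* Let $Q=\sup_{\lambda\in\Lambda(h^*)}Q_\lambda$. The lower estimate is the usual one [5]. If $h_t\to h$ and $v_t=(F(y+th_t)-F(y))/t$, then for each $\lambda\in\Lambda(h^*)$,
$$\Delta_t^{h^*}f(h_t)=\Delta_t^\lambda g(v_t)+\langle\lambda,D^2F(y)hh\rangle+o(1).$$
So the lower epilimit is at least $Q$.

Next, if $y_k\to y$, $\lambda_k\in\partial g(F(y_k))$, and $DF(y_k)^*\lambda_k$ is bounded, then $\lambda_k$ is bounded. Otherwise a cluster point of $\lambda_k/|\lambda_k|$ along an unbounded subsequence would contradict (2). In particular, $\Lambda(h^*)$ is compact. There are therefore $c,\rho>0$ such that $Q_\lambda\ge-c|\cdot|^2$ for all $\lambda\in\Lambda(h^*)$, and $\Delta_t^{h^*}f(h)\ge-c|h|^2$ whenever $|th|\le\rho$.

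Fix $h_0$ with $Q(h_0)<\infty$, and let $r>c$. Consider
$$m_r(t)=\min_{|th|\le\rho}\ \Delta_t^{h^*}f(h)+r|h-h_0|^2.$$
Comparison with $h=0$ shows that the minimizers are bounded as $t\downarrow0$. Choose $t_k\downarrow0$ realizing $\limsup_{t\downarrow0}m_r(t)$, with minimizers $h_k\to h$.

For large $k$ the constraint is inactive. The first order chain rule at $y_k=y+t_kh_k$ gives $\lambda_k\in\partial g(F(y_k))$ with
$$DF(y_k)^*\lambda_k=h^*+rt_k(h_0-h_k).$$
Along a subsequence, $\lambda_k\to\lambda\in\Lambda(h^*)$. Lemma 4.3 applies with $\eta=r(h_0-h)$. It shows that $h$ is stationary for the convex quadratic function $Q_\lambda+r|\cdot-h_0|^2$ on $L_\lambda$, a subspace containing $h_0$. Therefore
$$\lim m_r(t_k)=Q_\lambda(h)+r|h-h_0|^2\le Q_\lambda(h_0)\le Q(h_0).$$

Thus the minimizers $h_t$ satisfy $\limsup_{t\downarrow0}\Delta_t^{h^*}f(h_t)\le Q(h_0)$ and
$$r|h_t-h_0|^2\le Q(h_0)+c|h_t|^2+o(1).$$
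Letting $r\to\infty$, we see that the upper epilimit at $h_0$ is at most $Q(h_0)$. $\square$

For $\alpha<1$, a dimension count can still supply the required rate at almost every point.

**Theorem 4.5.** *Suppose that $g$ is finite on $\mathbb R^N$, $P_g\in\mathcal C^{1,\alpha}$, and $N(1-\alpha)<1$. Then for almost every $y\in\mathbb R^n$,*
$$D^2f(y)[h]=Q_\lambda(h)\qquad\text{for all }h\in\mathbb R^n,\ \lambda\in\partial g(F(y)).$$
*In particular, (1) holds at almost every $y$.*

*Proof.* Locally, $f$ is a supremum of $\mathcal C^2$ functions with uniformly bounded Hessians, so Theorem 2.3 applies. Choose $\theta$ with $1-\alpha<\theta<1/N$, and fix a coordinate vector $h$.

For $j\ge1$, consider the pairs $(y,\lambda)$ with $\lambda\in\partial g(F(y))$ such that
$$|\lambda'-\lambda|\ge|t|^\theta\quad\text{whenever }|t|\le1/j\text{ and }\lambda'\in\partial g(F(y+th)).$$
They form the difference of a closed set and a $\sigma$-compact set. Their projection $Y_j\subset\mathbb R^n$ is thus analytic, hence Lebesgue measurable.

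The intersection of $Y_j$ with a segment of length $1/j$ parallel to $h$ is the image of a subset of $\mathbb R^N$ under a mapping $\lambda\mapsto y$ with $|y-y'|\le|\lambda-\lambda'|^{1/\theta}$. Its Hausdorff dimension is at most $N\theta<1$. By Fubini's theorem, $Y_j$ is null.

Discard these sets, for all $j$ and all coordinate vectors, together with the exceptional set of Theorem 2.3. Let $y$ be a remaining point and $\lambda\in\partial g(F(y))$. For each coordinate vector $h$ there are nonzero $t_k\to0$ and $\lambda_k\in\partial g(F(y+t_kh))$ with
$$|\lambda_k-\lambda|<|t_k|^\theta=o(|t_k|^{1-\alpha}).$$
Apply Lemma 4.3 to $h$ or $-h$, with $\eta$ supplied by Theorem 2.3. We obtain $h\in L_\lambda$ and $Q_\lambda(h,\cdot)=\langle D^2f(y)h,\cdot\rangle$ on $L_\lambda$. Since the coordinate vectors span $\mathbb R^n$, the result follows. $\square$

*Remark.* For $\alpha<1$, let $N(\alpha)$ be the least dimension in which (1) can fail on a set of positive measure, for a finite convex $g$ with $P_g\in\mathcal C^{1,\alpha}$. Theorem 4.5, and Theorem 4.1 with $n=1$, give
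$$\frac1{1-\alpha}\le N(\alpha)\le2J+1\le\frac C{1-\alpha}\log\frac2{1-\alpha},$$
where $C$ is an absolute constant.

## 5. VALUE FUNCTIONS AND OPTIMALITY CONDITIONS

We close with some consequences, beginning with parametric convex minimization.

**Theorem 5.1.** *Let $u:\mathbb R^n\to\mathbb R$ be strongly convex.*

(a) *Let $0<\alpha<1$ and let $m$ be given by (4). Then $\nabla u$ exists and is Lipschitz if and only if*
$$u(p)=\min_{z\in\mathbb R^m}U(p,z) \tag{14}$$
*for some superlinear, strictly convex $U\in\mathcal C^{2,\alpha}$ with bounded Hessian.*

(b) *If (14) holds, for any finite $m$, with $U$ superlinear, convex and of class $\mathcal C^{2,1}$, then $u$ is everywhere twice pseudo-differentiable. In particular, the function (3) has no such representation.*

*Proof.* (a) If $D^2U\le MI$, then $u-\frac M2|\cdot|^2$ is an infimum of concave functions. Hence $\nabla u$ is Lipschitz.

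Conversely, let $u\in\mathcal S_n$. For large $M$, the function $\tilde u=(u^*-\frac1{2M}|\cdot|^2)^*$ belongs to $\mathcal S_n$. Apply Theorem 3.3 to it. Then
$$\min_zU(p,z)=\min_s\ \tilde u(s)+\tfrac M2|p-s|^2=u(p).$$
The conjugate $U^*(y,w)=G^*(y,w)+\frac1{2M}|y|^2$ is finite and $\mathcal C^1$, so $U$ is superlinear and strictly convex.

(b) The function $g=U^*$ is finite, and $P_g=I-(I+\nabla U)^{-1}$ is $\mathcal C^{1,1}$. Theorem 4.4 applies to $u^*=g(\cdot,0)$, and the conclusion passes to $u$ by conjugacy. $\square$

*Remark.* Strong convexity cannot simply be dropped in (a). Suppose that $u(p)=\max\{p,0\}^2$ had the form (14) with $U$ convex and $\mathcal C^2$. Then $U$ would vanish on a segment joining points $(-1,z_1)$ and $(0,z_0)$. Its second derivative along that segment would vanish at $(0,z_0)$. Prolonging the segment would give $u(p)=o(p^2)$ as $p\downarrow0$, a contradiction.

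The same statement has a geometric form. Its hypothesis holds, in particular, for bodies with $\mathcal C^{1,1}$ boundary whose principal curvatures are essentially bounded away from zero.

**Corollary 5.2.** *Let $0<\alpha<1$ and let $m$ be given by (4). Let $K\subset\mathbb R^n$ be a convex body with $0\in\operatorname{int}K$ whose squared gauge belongs to $\mathcal S_n$.*

(a) *$K$ is the orthogonal projection of a strictly convex body in $\mathbb R^{n+m}$ with $\mathcal C^{2,\alpha}$ boundary.*

(b) *$K$ is the section by $\mathbb R^n\times\{0\}$ of a convex body $D\subset\mathbb R^{n+m}$, with $0\in\operatorname{int}D$, whose metric projection is $\mathcal C^{1,\alpha}$ outside $D$.*

*Proof.* (a) Apply Theorem 5.1(a) to the squared gauge and take $\{U\le1\}$. Since $\min U=0$, the gradient of $U$ does not vanish on the boundary.

(b) The polar $K^\circ$ satisfies the same hypothesis. Lift it by (a), and translate the lifted body along $\mathbb R^m$ so that the origin is interior. Let $D$ be the polar of the resulting body. Its section is $K^{\circ\circ}=K$.

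The support function $\sigma$ of $D$ is the gauge of the lifted body, so it is $\mathcal C^{2,\alpha}$ away from $0$. Thus $I+\nabla\sigma$ is a $\mathcal C^{1,\alpha}$ diffeomorphism of $\mathbb R^{n+m}\setminus\{0\}$ onto the complement of $D$. There the metric projection is $\nabla\sigma\circ(I+\nabla\sigma)^{-1}$. $\square$

**Example.** Let $\alpha<1$ and apply Corollary 4.2(a) to $f(y)=|y|^2$. For every $h^*$, the problem
$$\text{Minimize }\{g(F(y))-\langle h^*,y\rangle:y\in\mathbb R^n\}$$
has a unique solution. Robinson's condition and quadratic growth hold there, and the multiplier $\lambda$ is unique. Nevertheless, $Q_\lambda(h)=-\kappa|h|^2$ is negative definite. The second order necessary condition suggested by (1) is thus violated for every linear perturbation, although $P_g\in\mathcal C^{1,\alpha}$. By Theorem 4.4, this cannot happen when $P_g\in\mathcal C^{1,1}$.
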